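# Tracking a Tag Population That Reacts to the Reader: Sharp Limits under Fast and Slow Churn

Claude

*Autonomous unpublished manuscript*

**Abstract.** An RFID reader broadcasts its commands in the clear, so the arrivals and departures it tries to follow may depend on them. We ask how accurately any protocol can then track the tag population. Tags are memoryless and have IDs of logarithmic length. Slots are error-free and are decoded when fewer than $m$ tags reply, so $m=1$ is the idle/busy channel. An environment that knows the IDs and hears past commands keeps at most $n$ tags present. It makes at most $r$ arrivals and $r$ departures per slot, up to polylogarithmic bursts. Let $n\to\infty$ with $n^{\kappa-1}\le r\le n^{1-\kappa}$ for a fixed $\kappa>0$, and let $1/n\le\delta\to0$. In two regimes we prove that the smallest error guaranteed with probability $1-\delta$ is
$$(1+o(1))\big(6rn^2\ln(1/\delta)/I\big)^{1/3}.$$
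If $r$ exceeds an explicit constant by a fixed margin, then $I$ is the largest Fisher information of one slot, and a linearised filter with fresh seeds is optimal among all protocols. For $m=1$ that constant is $1/e$. If $r=o(1/\log n)$, then $I=m^2/r$, and the optimum is attained by polling a list. For the remaining rates we determine the error within a factor $O(\log^{1/3}n)$.

## I. Introduction

### A. Context and Motivation

Tag counts are used to make decisions. Stock is replenished when the count is low, and a thief can choose items after listening to the reader. A tracking guarantee that assumes nothing about the pattern of arrivals and departures has to cover such behaviour.

Yu and Chen [1] proposed tracking a dynamic population with an extended Kalman filter, drawing a new hash seed in every frame. Their analysis is local, and it takes population changes to be independent of the estimation error. It leaves open whether filtering freshly seeded observations is the right design. A reader could instead reuse seeds, split collisions, remember IDs, or poll selected tags.

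This paper compares all such protocols at once. We ask for the best possible accuracy against a reacting population, and for a protocol that attains it.

### B. Summary of Contributions

We use the model of Section IV: memoryless tags, error-free slots, unrestricted commands, and an environment that knows the IDs and hears past commands. The results are asymptotic, with $n^{\kappa-1}\le r\le n^{1-\kappa}$ and $1/n\le\delta\to0$. Write $L=\ln(1/\delta)$.

- **Fast churn (Theorem 1).** For $r\ge r_m+\kappa$, the optimal error is asymptotic to $(6rn^2L/I_m)^{1/3}$. Here $r_1=1/e$ and $I_1\approx0.648$. No use of old seeds, collisions or decoded IDs improves even the leading constant of a fresh-seed filter.
- **Slow churn (Theorem 2).** For $r=o(1/\log n)$, the optimal error is asymptotic to $(6r^2n^2L/m^2)^{1/3}$. The exponent of $r$ changes, and the protocol we use changes with it.
- **All rates in the range (Corollary 1).** The optimal error is $(n^2r\min\{r,1\}L)^{1/3}$ up to a factor $O(\log^{1/3}n)$.

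The main difficulty is the fast-churn lower bound. With a constant number of changes per slot, the environment can erase everything the reader learns. To cause the largest error, however, it must eventually spend its whole budget on moving the count, and the reader can then exploit overlapping commands. We control this last phase with a potential argument that works for every $m$.

The lower bounds use the environment's ability to react. We do not claim them for populations that evolve independently of the reader.

## II. Related Work

### A. Tag Population Estimation for Static RFID Systems

Kodialam and Nandagopal [2] analysed estimators based on idle and collision slots. The optimal load of about $1.59$ for independent idle/busy observations is classical in pooled testing [3], and retesting schemes were examined in [6]. Chen, Zhou and Yu [4] showed that relative error $\epsilon$ is attainable in $O(\epsilon^{-2}+\log\log n)$ slots, and proved a lower bound within a factor $\log(1/\epsilon)$. Related bounds for adaptive group testing appear in [5]. These works concern a fixed population.

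### B. Tag Population Estimation for Dynamic RFID Systems

The closest work is [1]. It gives error of order $\sqrt n$ when the net change in a frame of about $n$ slots is $O(\sqrt n)$. If gross changes are bounded on that scale, so that $r=n^{-1/2}$, Theorem 2 gives error of order $(nL)^{1/3}$. Other dynamic estimators appear in [7], [8]. Inputs that react to an algorithm are studied in robust streaming [9], [10], where the limited resource is memory. Sampling budgets for slowly varying sequences are studied in [11]. We know of no earlier lower bound over all protocols for the present problem.

Several ideas are borrowed. The triangular filter and the pair of diverging trajectories come from sharp minimax estimation of Lipschitz functions [12], [13]. Giving a protocol extra information to keep its conditional law tractable is a standard device in random access [14]. The rate-and-burst constraint follows adversarial queueing theory [15].

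## III. Technical Preliminaries

The main notation is as follows.

| Symbol | Meaning |
|---|---|
| $S_t,\ z_t,\ \hat z_t$ | tags present in slot $t$, their number, its estimate |
| $Q_t$ | IDs asked to reply in slot $t$ |
| $n,\ r,\ b$ | population bound, churn rate, burst allowance |
| $m$ | smallest number of replies that cannot be decoded |
| $\delta,\ L$ | failure probability, $\ln(1/\delta)$ |
| $I_m,\ a_m$ | largest information of one slot, the load attaining it |
| $\Delta^*$ | optimal tracking error |

### A. Information in a Single Slot

Let $N$ be Poisson with mean $x>0$. For $d\ge0$ define the following functions of $x$:
$$F_d=\mathbb P(N\ge d),\quad y_d=\mathbb E[N-d\mid N\ge d],\quad V_d=\operatorname{Var}(N\mid N\ge d),\quad i_d=x-F_dV_d.$$
Then $i_d$ is the variance of $\mathbb E[N\mid\min(N,d)]$, which is the Fisher information of $\min(N,d)$ about $\ln x$. For example, $i_0=0$ and $i_1=x^2/(e^x-1)$. Put
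$$I_d=\max_x i_d(x),\qquad r_m=\max_x\,x(1-F_m(x)).$$

**Lemma 1.** *For $d\ge1$, the function $i_d$ increases up to a unique maximiser $a_d$ and then decreases. Let $W_d(x)=i_d(\min\{x,a_d\})$ and $W_0=0$. Then*
$$W_d+W_d'\ \ge\ W_{d-1}+1-\tfrac12F_{d-1}. \tag{1}$$
*In particular, $I_d\ge I_{d-1}+\frac12$.*

*Proof.* **Identities.** Drop the index $d$, and put $f=F'=\mathbb P(N=d-1)$. Then
$$F_{d-1}=F+f,\qquad xf'=(d-1-x)f,\qquad (y+d)F=xF_{d-1}.$$
The conditional law of $N$ is an exponential family in $\ln x$, so $V=xy'$. Since $Fy=\mathbb E(N-d)_+$, we also have $(Fy)'=F$. Set $G=Fy'=F-fy$, so that $i=x(1-G)$. Substitution gives
$$V=x-(y+d-x)y,\qquad xG'=fy(y+1),\qquad i'=1-F-fy^2. \tag{2}$$
Thus $G$ is positive and increasing. The law of total variance gives $i-i_{d-1}=Ff(1+y)^2/F_{d-1}$. Combining this with (2),
$$H:=i+i'=1+i_{d-1}-G^2/F_{d-1}. \tag{3}$$

**Inequalities.** From $F_{d-1}y_{d-1}=F(1+y)$ we get $y_{d-1}-y=G/F_{d-1}>0$. So $y_d$ decreases in $d$. For $X=N-d$ conditioned on $N\ge d$,
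$$\mathbb E\tbinom X2=\sum_{j\ge1}\mathbb P(X\ge j)\,y_{d+j}\le y^2,\qquad\text{hence}\qquad V\le y(y+1). \tag{4}$$
Differentiate $i'$ and use $f'y=f-fy'-G'$, followed by (2) and (4):
$$-i''=f(1+y)+y(fy'-G')\le f(1+y)=F_{d-1}-G. \tag{5}$$
For $x\le d$, (2) gives $V\le d-y^2$. Adding (4) gives $2V\le d+y$, which says that
$$G\le F_{d-1}/2\qquad(x\le d). \tag{6}$$

**The maximiser.** We have $i'=f(R_d-y^2)$, where
$$R_d=\frac{1-F}{f}=1+\frac{d-1}{x}+\frac{(d-1)(d-2)}{x^2}+\cdots.$$
Here $R_d\ge1$ is nonincreasing in $x$, while $y$ increases strictly from $0$ to $\infty$. This proves the first assertion. Since $R_d-y_d^2$ increases in $d$, so does $a_d$.

At $x=d+1$, a geometric series bounds $R_d$ by $(d+1)/2$, while (2) and (4) give $y^2\ge(d+1)/2$. Therefore $a_d\le d+1$.

**Proof of (1).** The left side equals $H(c)$, where $c=\min\{x,a_d\}$. For $d=1$, the function $H=1-G^2$ decreases. Hence $H(c)\ge H(a_1)=I_1\ge1/(e-1)>1/2$.

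For $d\ge2$, put $a=\min\{x,a_{d-1}\}$. Then $a\le c$ and $a\le d$. By (3) and (6),
$$W_{d-1}(x)+1\le H(a)+G(a)/2.$$
On $[a,c]$ the function $v=i'$ is nonnegative. By (5), $-v'\le B:=F_{d-1}(x)-G(a)$ there, and $B>0$. Checking the cases $v\le B$ and $v>B$ shows that
$$-H'=-v'-v\le-v'(1-v/B)_+.$$
Integration gives $H(a)-H(c)\le B/2$. Hence $W_{d-1}(x)+1\le H(c)+F_{d-1}(x)/2$, which is (1). Taking $x\ge a_d$ gives the last assertion. ∎

### B. Deviation Bounds

We use Freedman's inequality [16] in the following form. If martingale differences are bounded by $c$ and their conditional variances sum to at most $V$, then their sum exceeds $\sqrt{2Vx}+cx$ in absolute value with probability at most $2e^{-x}$.

We also use a Chernoff bound. Let $c\ge1$, and let the adapted variables $X_i$ be conditionally Poisson or take values in $[0,c]$. Let $\mu$ be the possibly random sum of their conditional means $\mu_i$. For $0<\varepsilon\le1$,
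$$\mathbb P\Big(\big|\textstyle\sum X_i-\mu\big|>\varepsilon\mu+x\Big)\le2e^{-\varepsilon x/c}. \tag{7}$$
This follows from $\ln\mathbb E[e^{\tau X_i}\mid\text{past}]\le\mu_i(\tau+c\tau^2)$ at $\tau=\pm\varepsilon/c$.

## IV. System Model and Problem Formulation

### A. System Model

Fix an integer $m\ge1$ and constants $0<\kappa<1$ and $C\ge5$. Tags have distinct IDs of $\beta=\lceil C\log_2n\rceil$ bits. Slot $t$ proceeds as follows.

1. The environment chooses the set $S_t$ of present tags. It knows everything that happened in earlier slots.
2. The reader chooses any set $Q_t$ of IDs, using its history and fresh randomness. The tags in $S_t\cap Q_t$ reply.
3. If fewer than $m$ tags reply, the reader learns their IDs. Otherwise it learns only that the slot *overflowed*.
4. The reader outputs an estimate $\hat z_t$ of $z_t=|S_t|$.

The case $m=1$ is the channel of [1]. The case $m=2$ is the usual channel with idle, decoded singleton and collision slots. Larger $m$ models multipacket reception.

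Tags are memoryless: a reply depends only on the ID and the current command. Hash functions are ideal. We count slots and do not charge for command length.

An environment is *admissible* if $z_t\le n$ always, and any $\ell$ consecutive transitions contain at most $r\ell+b$ arrivals and at most $r\ell+b$ departures. Here $b=\ln^5n$. Departed tags may return.

### B. Tag Population Estimation Problem

**Definition 1.** The optimal error $\Delta^*$ is the infimum of the numbers $\Delta$ for which there are a protocol and a time $t_0$ such that
$$\mathbb P(|\hat z_t-z_t|>\Delta)\le\delta$$
for all $t\ge t_0$ and all admissible environments.

The reader is thus allowed any warm-up period. Throughout,
$$n\to\infty,\qquad n^{\kappa-1}\le r\le n^{1-\kappa},\qquad 1/n\le\delta\to0. \tag{8}$$
We write
$$\Delta(I)=(6rn^2L/I)^{1/3},\qquad A=\ln^2n.$$
An event is *negligible* if it has probability $n^{-\omega(1)}$. Polynomially many such events have total probability $o(\delta)$. Taking $x=cA/\varepsilon$ in (7) gives a negligible event.

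## V. Tag Population Estimation: Fast Churn

### A. Measurement Model and Filter

Both algorithms turn slot $s$ into a nearly unbiased measurement $Y_s$ of $z_s$. Given a parameter $I$, they set $w=\lceil\Delta(I)/r\rceil$ and output
$$\hat z_t=\sum_s\omega_sY_s,\qquad \omega_s\propto w-(t-s),\qquad\sum_s\omega_s=1. \tag{9}$$
The sums run over the measurement slots in $(t-w,t]$.

For fast churn, the measurement is built from the score function
$$\phi(j)=\begin{cases}j-a_m,&j<m,\\ m+y_m(a_m)-a_m,&j\ge m.\end{cases}$$

### B. Tag Population Estimation Algorithm

**Algorithm 1.** Set $I=I_m$ and $p=a_m/n$. In every slot, use a fresh seed to include each ID in $Q_s$ independently with probability $p$. Let $N_s$ be the number of replies. At time $t\ge2w$:

1. Choose $\tilde z\in[0,n]$ so that $(1-p)^{\tilde z}$ is closest to the fraction of idle slots in $(t-2w,t-w]$.
2. For each $s\in(t-w,t]$, draw an independent Poisson variable $D_s$ with mean $(n-\tilde z)p$. Set $Y_s=\tilde z+n\phi(N_s+D_s)/I_m$.
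3. Output (9).

Step 2 needs only $\min(N_s,m)$. The virtual replies $D_s$ bring the load close to $a_m$. As in an extended Kalman filter, the observation is linearised around an earlier estimate.

## VI. Tag Population Estimation: Slow Churn

### A. Measurement Model

When arrivals are rare, the reader can maintain a list $K$ of IDs. Almost all listed tags are then present, so a random poll of the list has small variance.

### B. Tag Population Estimation Algorithm

**Algorithm 2.** Fix an integer $k\ge3$, set $I=m^2/((1+7/k)r)$, and start with $K$ empty.

1. *Search.* Every $k$th slot is a search slot, and one search takes $\beta+1$ of these. Start with the empty prefix. In each of the first $\beta$ slots, query the unlisted IDs that extend the prefix by $0$. Append $0$ if any tag replies, and $1$ otherwise. In the last slot, query the resulting ID, and list it if it replies.
2. *Poll.* In every other slot, query $\min\{m,|K|\}$ uniformly chosen distinct members of $K$. The feedback determines which are present. Set $Y_s$ to $|K|$ times the fraction present, or to $0$ if $K$ is empty. Then delete the absent ones from $K$.
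3. Output (9), using the polling slots.

## VII. Performance Analysis

We first give one tool for upper bounds and one for lower bounds, and then treat the two regimes.

### A. Two Auxiliary Lemmas

Suppose that $I=I_m$, or that $r\le1$ and $I=\Theta(1/r)$. Write $\Delta=\Delta(I)$. For $w=\Theta(\Delta/r)$, (8) gives
$$w\to\infty,\qquad b=o(\Delta),\qquad L\Delta=o(n),\qquad nL/w=o(\Delta). \tag{10}$$

**Lemma 2.** *Let the measurement slots be all slots ($\gamma=1$), or all but every $k$th slot ($\gamma=1-1/k$). Suppose each measurement slot $s$ of the window has a good event, determined before $Q_s$ is drawn, on which, conditionally on the past,*
$$\mathbb EY_s=z_s+o(\Delta),\qquad\operatorname{Var}Y_s\le(1+o(1))n^2/I,\qquad|Y_s|=O(n).$$
*If all the good events hold with probability at least $1-\delta/2$, then (9) has error at most $(\gamma^{-1/2}+o(1))\Delta$ with probability at least $1-\delta$.*

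*Proof.* The weights satisfy $\sum\omega_s(t-s)\sim w/3$, $\sum\omega_s^2\sim4/(3\gamma w)$ and $\omega_s=O(1/w)$. Since $|z_s-z_t|\le r(t-s)+b$, the weighted sum of conditional means is within $(1/3+o(1))\Delta$ of $z_t$ on the good events.

Centre each $Y_s$ and replace it by zero outside its good event. Apply Freedman's inequality with $x=\ln(4/\delta)$. With probability at least $1-\delta/2$, the weighted sum of these terms has absolute value at most
$$(1+o(1))\sqrt{\frac{8n^2L}{3\gamma wI}}+O(nL/w)=\Big(\frac{2}{3\sqrt\gamma}+o(1)\Big)\Delta.\qquad∎$$

For a lower bound, fix a protocol and a sufficiently late time $t$. We will construct idealised runs indexed by $h\in[-1,1]$. Each produces a *record*, with law $P_h$, that includes the reader's coins and feedback. Put
$$\Lambda(h)=\ln\frac{dP_h}{dP_0},\qquad J=-\Lambda''(0).$$
In both constructions, $\Lambda$ and its first two derivatives are bounded for fixed $n$. Differentiating $\mathbb E_0e^{\Lambda(h)}=1$ twice therefore gives $\mathbb E_0\Lambda'(0)^2=\mathbb E_0J$.

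**Lemma 3.** *Suppose that for a fixed $\eta>0$ and numbers $\bar z,\Delta'$, the following hold uniformly over protocols and sufficiently large $t$.*

1. *For $h=\pm1$, outside an event of probability $o(\delta)$, the run agrees with a run against an admissible environment, and $h(z_t-\bar z)>\Delta'$.*
2. *$-\Lambda''(h)\le(1+o(1))J+o(1)$ on $[-1,1]$.*
3. *$\mathbb E_0J\le2(1-\eta)L$.*

*Then $\Delta^*\ge\Delta'$ for large $n$.*

*Proof.* By Jensen's inequality and Taylor's theorem,
$$\int\min(dP_1,dP_{-1})\ge\exp\big(\mathbb E_0\min\{\Lambda(1),\Lambda(-1)\}\big)\ge\exp\big(-\sqrt{2L}-(1-\eta+o(1))L\big).$$
The right side is $\omega(\delta)$. The left side is at most $P_1(\hat z_t\le\bar z)+P_{-1}(\hat z_t>\bar z)$. By condition 1, one of the two environments causes an error above $\Delta'$ with probability $\omega(\delta)$. ∎

In both applications, the real environment follows the idealised run until the two would differ or a constraint would be violated. It then freezes the population, so it is always admissible.

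### B. Fast Churn

**Theorem 1.** *In the model of Section IV, under (8), Algorithm 1 gives $\Delta^*\le(1+o(1))\Delta(I_m)$. If also $r\ge r_m+\kappa$, then*
$$\Delta^*=(1+o(1))\left(\frac{6rn^2\ln(1/\delta)}{I_m}\right)^{1/3}.$$

**Remark.** The reader may retain its entire history and choose arbitrary overlapping sets of IDs. The churn rate may be a constant.

We prepare the lower bound with two lemmas. Fix $0<\eta<1/10$ and put
$$\Delta=\Delta(I_m),\quad\lambda=(1-\eta)n,\quad\rho=(1-\eta)r,\quad w=\lfloor(1-\eta)\Delta/r\rfloor.$$
Represent a tag by a position $u\in[0,\lambda)$, with ID $\lfloor2^\beta u/\lambda\rfloor$. A command is then a subset of $[0,\lambda)$. The idealised run ignores coincidences of IDs. It also uses a *shortcut*: for certain large commands it reports overflow without inspecting the tags.

**Erasing the reader's knowledge.**

**Lemma 4.** *Let $r\ge r_m+\kappa$. Starting with no tags, an idealised run can reach in $O(n)$ slots a state in which, given the reader's history, the tags form a unit-intensity Poisson process on $[0,\lambda)$. Outside a negligible event, it obeys the churn constraints with allowance $b/2$.*

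*Proof.* We keep the population Poisson given the reader's history, with a deterministic intensity $\sigma_s$ that rises from $0$ to $1$. Let $x_s=\sigma_s|Q_s|$, where $|Q_s|$ denotes length. If $x_s>A$, use the shortcut and leave the tags alone. Otherwise let $N$ be the number of replies, and act after the slot as follows.

- If $N<m$, replace the tags in $Q_s$ by a fresh Poisson sample.
- If $N\ge m$, keep a uniformly chosen subset of size $N'\le N$, where $N'$ has the Poisson law of mean $x_s$ given overflow. Such a coupling exists because conditioning on $N\ge m$ increases $N$ stochastically.

Either action restores the Poisson law given the feedback. Then add a uniform Poisson sample of mean $(r-r_m)/2$, or less in the last step, until the intensity is $1$.

*Arrivals.* Fix $\ell$ consecutive transitions and a small constant $\varepsilon>0$. Set $X_s=x_s\mathbf1\{N<m\}$, with $X_s=0$ for a shortcut. Given the reader's history, $X_s\in[0,A]$ has mean at most $r_m$. Given the whole run through slot $s$, the next number of arrivals is Poisson with mean at most $X_s+(r-r_m)/2$. Two applications of (7) bound the arrivals by
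$$(1+\varepsilon)^2\,\frac{r+r_m}{2}\,\ell+O(A^2).$$

*Departures.* Let $R$ be the union of the non-shortcut commands in the interval. All departures lie in $R$. Let $Z_0$ and $Z_1$ count the tags in $R$ at the start and end of the interval. Then
$$\text{departures}\le\text{arrivals}+Z_0-Z_1.$$
Let $\mu$ be $|R|$ times the intensity at the start. Then $\mu\le A\ell$.

The set $R$ grows by adding pieces whose initial contents have not affected the feedback in the interval. So $Z_0$ is a sum of conditionally Poisson variables with total mean $\mu$. Given the reader's final history, $Z_1$ is Poisson with mean at least $\mu$. Applying (7) with $\varepsilon/A$ in place of $\varepsilon$ gives $Z_0-Z_1\le2\varepsilon\ell+O(A^2)$.

For small $\varepsilon$, both totals are at most $r\ell+b/2$. A union bound over the intervals finishes the proof. ∎

**Moving the count.**

End this preparation just before slot $t-w$. Number the remaining slots $j=0,\dots,w$, and put $\theta_j=\rho j/\lambda$. By (10), $\theta_w\to0$.

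A genie now adds information to the record so as to maintain the following description. Some tags are *known*. Given the record, the others form independent groups:

- For each *cell* $(\mu,d,\theta)$, there is a Poisson process with intensity measure $(1+h\theta)\mu$, conditioned to have at least $d$ points. Here $1\le d\le m$ and $0\le\theta\le\theta_j$.
- The *free* tags form a Poisson process with intensity measure $(1+h\theta_j)\nu$.

Initially all tags are free and $\nu$ is Lebesgue measure. Between slots, the environment changes only the free tags. It moves their intensity to the next value by Poisson arrivals if $h>0$, and by independent thinning if $h<0$.

Consider a command $Q$ in slot $j$. If $\nu(Q)>A$, use the shortcut. Otherwise, let $d^*$ denote at each moment $m$ minus the number of known tags in $Q$, and proceed as follows.

1. *Scan.* While $d^*>0$ and some cell has $\mu(Q)>0$, traverse $Q$ from left to right until the first tag of that cell or the end of $Q$. Remove the traversed part from $\mu$. If a tag is met, call this a *hit*. The tag becomes known, and the cell's $d$ decreases by one.

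2. *Release.* As soon as a cell has $d=0$, split its remaining tags into two independent Poisson processes according to
$$1+h\theta=(1-\theta/\theta_j)+(\theta/\theta_j)(1+h\theta_j).$$
The first part becomes known. Its law does not depend on $h$. The second part becomes free, and $(\theta/\theta_j)\mu$ is added to $\nu$. No cell is released in slot $0$, so the ratio is defined.

3. *Test.* If $d^*>0$ after scanning, inspect the free tags in $Q$. If there are fewer than $d^*$, they become known. Otherwise they form a new cell $(\nu|_Q,d^*,\theta_j)$. In both cases remove $Q$ from $\nu$.

These operations move no tags and preserve the description. At the end, either all replying tags are known or at least $m$ replies are certified. The record therefore determines the feedback.

**Lemma 5.** *For every protocol,*
$$\mathbb E_0J\le I_m\sum_{j=0}^w\theta_j^2,\qquad\sup_{|h|\le1}|\Lambda'''(h)|=O(w\theta_w^3).$$

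*Proof.* **Likelihood.** Consider a scan of a cell with total mass $c$, of which $v$ lies in $Q$. Put $u=1+h\theta$. A hit at traversed mass $x\in[0,v]$ has the first density below, and no hit has the second probability:
$$\frac{ue^{-ux}F_{d-1}(u(c-x))}{F_d(uc)},\qquad\frac{e^{-uv}F_d(u(c-v))}{F_d(uc)}. \tag{11}$$
A test of mass $x$, with $u=1+h\theta_j$, contributes $u^ke^{-ux}$ if it reveals $k$ tags. It contributes $F_{d^*}(ux)$ if it creates a cell. Releases contribute nothing to the likelihood ratio.

The factors $F_d$ telescope. Call a tag *found* if a hit or a test revealed it, and give it the weight $\theta$ used in that step. Then
$$\Lambda(h)=\sum_{\text{found}}\ln(1+h\theta)+\sum_{\text{final cells}}\ln\frac{F_d((1+h\theta)c)}{F_d(c)}+(\text{a linear term in }h).$$
The sums contain $O(w)$ terms. Moreover,
$$F_d(uc)=\frac{u^d}{(d-1)!}\int_0^cx^{d-1}e^{-ux}\,dx.$$
The third derivative of its logarithm in $u$ is $2d/u^3$ minus the third cumulant of a gamma variable conditioned on $[0,c]$. This conditioning only decreases moments. The derivative is therefore bounded uniformly in $c$ for $u\in[1/2,3/2]$, which proves the second claim.

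**Potential.** Put $g_d(c)=-c^2(\ln F_d)''(c)$. Then
$$J=\sum_{\text{found}}\theta^2+\sum_{\text{final cells}}\theta^2g_d(c).$$
Let $T_d(x)=\mathbb E[N\mathbf1\{N<d\}]$ for $N$ Poisson with mean $x$. The Fisher information of a single test equals its expected observed information, so $i_d=T_d+F_dg_d$. Define
$$\psi_d=(W_d-T_d)/F_d,\qquad\Psi=\sum_{\text{found}}\theta^2+\sum_{\text{current cells}}\theta^2\psi_d(c).$$
Since $W_d\ge i_d$, we have $\Psi\ge J$ at the end. Initially $\Psi=0$. Since $\psi_0=0$, releases leave $\Psi$ unchanged.

Direct differentiation gives $T_d+T_d'=T_{d-1}+1-F_{d-1}$. Subtracting this from (1) yields
$$F_d\psi_d+(F_d\psi_d)'\ge F_{d-1}\big(\psi_{d-1}+\tfrac12\big).$$
Evaluate at $c-x$, multiply by $e^{-x}$, and integrate over $[0,v]$:
$$(F_d\psi_d)(c)\ge e^{-v}(F_d\psi_d)(c-v)+\int_0^ve^{-x}F_{d-1}(c-x)\big(\psi_{d-1}(c-x)+\tfrac12\big)dx.$$
Compare this with (11) at $h=0$. A scan lowers the cell's expected value of $\psi$ by at least half the hit probability. A hit also adds $\theta^2$ to the first sum in $\Psi$. The expected increase of $\Psi$ in a scan is therefore at most $\theta_j^2/2$ times the hit probability.

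A test of mass $x$ increases $\Psi$ in expectation by $\theta_j^2W_{d^*}(x)\le\theta_j^2I_{d^*}$. If the slot has $\chi$ hits, then $\chi\le m$ and $d^*\le m-\chi$. By Lemma 1, the expected increase in the whole slot is at most
$$\theta_j^2\,\mathbb E_0\big[\chi/2+I_{m-\chi}\big]\le\theta_j^2I_m.$$
Summing over $j$ proves the first claim. ∎

*Proof of Theorem 1.* **Upper bound.** Here $w$ is as in Algorithm 1. By Azuma's inequality, with probability at least $1-\delta/2$, the idle fraction in step 1 is within $O(\sqrt{L/w})=O(\Delta/n)$ of the average of its conditional means. The function $(1-p)^z$ has slope of order $1/n$ on $[0,n]$, and the population moves by $O(\Delta)$ in $2w$ slots. On this event, $|\tilde z-z_s|=O(\Delta)$ throughout $(t-w,t]$.

For fixed $t$, we may regard $D_s$ as drawn privately in slot $s$. The binomial law with parameters $z,p$ is within total variation distance $zp^2$ of the Poisson law with the same mean [17]. Given the past, $N_s+D_s$ is therefore within $O(1/n)$ of a Poisson variable with mean $a_m(1+u)$, where $u=(z_s-\tilde z)/n$.

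At $u=0$, the bounded function $\phi(N)=\mathbb E[N-a_m\mid\min(N,m)]$ has mean zero and variance $I_m$. The derivative of its mean in $u$ is $\mathbb E[\phi(N)(N-a_m)]=I_m$. So $Y_s$ has conditional mean $z_s+O(\Delta^2/n+1)$ and variance $(1+o(1))n^2/I_m$. Lemma 2 applies.

**Lower bound.** Keep the system empty until the preparation of Lemma 4, and then use the construction above. We check the conditions of Lemma 3.

The free mass is at most $\lambda$ and decreases by at most $A$ per slot. Since $r\ge r_m$, we have $wA=o(n)$. For $h=\pm1$, each transition of the last phase therefore makes a conditionally Poisson number of changes, with mean between $(1-o(1))\rho$ and $\rho$. For $h=-1$ we condition on the record and the earlier deletion counts. This is valid because the deleted and surviving parts of a Poisson process are independent.

By (7), outside a negligible event, this phase obeys the churn constraints with allowance $b/2$ and makes at least $(1-\eta)\rho w$ changes. It starts with $\lambda+O(\sqrt{An})=\lambda+o(\Delta)$ tags. Hence
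$$h(z_t-\lambda)>(1-4\eta)\Delta.$$
Exceeding $n$ tags in either phase is a negligible event. So is an incorrect shortcut, since it requires a Poisson variable with mean at least $A/2$ to be less than $m$.

In each of the $O(n)$ slots, the population is contained in a Poisson process of intensity $2$. Two present tags therefore ever share an ID with probability $O(n^32^{-\beta})=o(\delta)$. This proves condition 1.

Finally, Lemma 5 gives
$$\mathbb E_0J\le(1+o(1))\frac{I_mr^2w^3}{3n^2}\le(2+o(1))(1-\eta)^3L,$$
and $w\theta_w^3=O(L\Delta/n)=o(1)$. These give conditions 3 and 2. Thus $\Delta^*\ge(1-4\eta)\Delta$ for large $n$, and $\eta$ is arbitrary. ∎

### C. Slow Churn

**Theorem 2.** *In the model of Section IV, under (8), if $r=o(1/\log n)$ then*
$$\Delta^*=(1+o(1))\left(\frac{6r^2n^2\ln(1/\delta)}{m^2}\right)^{1/3}.$$
*The lower bound holds more widely. For fixed $0<\eta<1/10$ and any $r\le\eta/10$ satisfying (8), we have $\Delta^*\ge(1-6\eta)\Delta(m^2/r)$ for large $n$.*

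We first show that the list stays close to the population.

**Lemma 6.** *Suppose that $rk(\beta+1)\le1/2$. After $O(n\beta)$ slots of Algorithm 2, at most $2b+2$ present tags are unlisted. In each slot, outside a negligible event, at most $(1+7/k)rn/m$ listed tags are absent.*

*Proof.* Call the unlisted present tags the backlog. It grows only through arrivals. Suppose a search starts with a nonempty backlog and no backlog tag departs during it. Then the current prefix always has a backlog tag extending it, so the search lists a tag. In every case, a search that starts with a nonempty backlog sees at least one tag leave the backlog.

Searches start every $k(\beta+1)$ slots, so $j$ successive searches see at most $j/2+b$ arrivals. Within $O(n)$ searches, some search therefore starts with an empty backlog. Counting from the most recent such search, the backlog is at most $b+1$ at the start of any later search. It is at most $2b+2$ in between.

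Let $M_s$ count the listed absent tags before command $s$. It starts at zero and grows only through departures. Put $\bar M=(1+4/k)rn/m$. Whenever $M_s\ge\bar M$, a poll deletes on average at least
$$m\bar M/(n+\bar M)\ge(1+3/k)r$$
IDs, for large $n$.

Suppose $M_s>(1+1/k)\bar M$, and let $s-\ell-1$ be the last earlier slot with $M<\bar M$. In the $\ell$ intervening slots there are at most $r(\ell+1)+b-\bar M/k$ deletions. Their conditional means sum to at least $(1+1/k)r\ell-1$. By (7), with a sufficiently small constant $\varepsilon$, this has probability $\exp(-\Omega(r\ell+rn))$. Since $rn\ge n^\kappa$, the sum over $\ell$ is negligible. Finally, $(1+1/k)(1+4/k)\le1+7/k$. ∎

*Proof of Theorem 2.* **Upper bound.** A poll has conditional mean $|K\cap S_s|=z_s-O(b)$. On the good event of Lemma 6, its variance is at most
$$|K|M_s/m\le(1+o(1))(1+7/k)rn^2/m^2,$$
and $|Y_s|\le2n$. Lemma 2 bounds the error by
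$$\big((1-1/k)^{-1/2}(1+7/k)^{1/3}+o(1)\big)\Delta(m^2/r).$$
When $r=o(1/\log n)$, every fixed $k$ is allowed.

**Lower bound.** Put
$$\Delta=\Delta(m^2/r),\quad\rho=(1-\eta)r,\quad q=\rho/m,\quad w=\lfloor(1-\eta)\Delta/r\rfloor,\quad\theta_j=\rho j/n.$$
Here $w=o(n)$, so $\theta_w=o(q)$. Fix a roster of $n$ IDs, which the reader may know. To *examine* a command, inspect its enrolled IDs in increasing order, stopping when $m$ present tags are found or no ID remains. The examination determines the feedback.

*Preparation.* Start with an empty system, and enrol one roster ID every $\lceil2/(\eta r)\rceil$ slots. Make it absent with probability $q$ and present otherwise. After each slot, redraw the state of every examined ID with the same probabilities. Given the past examinations, the enrolled IDs are then always independently absent with probability $q$. Preparation lasts $O(n/r)$ slots.

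Given the whole past, the departures in one transition are dominated by a binomial variable with parameters $m,q$. By (7), $\ell$ transitions have at most $r\ell+b/2$ departures, outside a negligible event.

Let $X$ count the examined absent IDs in $\ell$ slots. There are at most $m\ell+X$ inspections, so (7) gives
$$X\le(1+\eta/4)q(m\ell+X)+O(A).$$
Since $q\le\eta/10$, this implies $X\le(1-\eta/2)r\ell+O(A)$. Enrolment adds at most $\eta r\ell/2+1$ arrivals. Thus arrivals also satisfy the constraint with allowance $b/2$.

*Moving the count.* End the preparation just before slot $t-w$. Represent the states by independent uniform variables $U_i$, with ID $i$ absent when $U_i<q$. In slot $j=0,\dots,w$, let an ID not yet examined in this phase be absent when
$$U_i<q-h\theta_j.$$
Once an ID is examined, freeze its state. Add the examination results to the record.

The changes in $\ell$ transitions are bounded by the number of $U_i$ in a fixed interval of length $\rho\ell/n$. By (7), the constraints hold with allowance $b/2$, outside a negligible event.

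Without freezing, the final count would be $(1-q)n+h\rho w+O(\sqrt{Arn})$, and the last term is $o(\Delta)$. Freezing affects only examined IDs with $|U_i-q|\le\theta_w$. Outside a negligible event, the number of examined IDs is at most
$$m(w+1)+|\{i:U_i<2q\}|\le\eta n.$$
Each newly examined $U_i$ is uniform given those examined earlier. By (7), freezing therefore affects at most $3\eta\rho w$ IDs. For $h=\pm1$ we obtain
$$h\big(z_t-(1-q)n\big)>(1-6\eta)\Delta$$
outside a negligible event. This is condition 1 of Lemma 3.

*Information.* A first examination in slot $j$ adds $\ln(1-h\theta_j/q)$ to $\Lambda(h)$ if the ID is absent. It adds $\ln(1+h\theta_j/(1-q))$ otherwise. Since $\theta_w=o(q)$, condition 2 holds.

Under $P_0$, such an examination contributes $\theta_j^2/(q(1-q))$ to $J$ on average. A slot has at most $m/(1-q)$ first examinations on average. Hence
$$\mathbb E_0J\le\frac{m}{q(1-q)^2}\sum_j\theta_j^2\le(2+o(1))\frac{(1-\eta)^4}{(1-q)^2}L\le2(1-\eta)L.$$
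This is condition 3, and Lemma 3 gives the stated lower bound. When $r\to0$, every fixed $\eta$ is allowed. ∎

**Corollary 1.** *Under (8), put $\Delta_0=(n^2r\min\{r,1\}L)^{1/3}$. Then $\Delta^*=\Omega(\Delta_0)$ and $\Delta^*=O(\Delta_0\log^{1/3}n)$.*

*Proof.* For the lower bound, use Theorem 2 with $\eta=1/20$ when $r\le1/200$, and Theorem 1 when $r\ge r_m+\kappa$. Between these constants, use the fact that $\Delta^*$ is nondecreasing in $r$. For the upper bound, use Algorithm 2 with $k=3$ when $r\le1/(6(\beta+1))$, and Algorithm 1 otherwise. ∎

## VIII. Numerical Analysis

The constants of Theorem 1 follow from one-variable maximisation. The table gives rounded values, which are not used in the proofs.

| $m$ | Channel | $a_m$ | $I_m$ | $r_m$ | $(6/I_m)^{1/3}$ |
|---|---|---|---|---|---|
| 1 | idle/busy | 1.59 | 0.65 | 0.37 | 2.10 |
| 2 | one reply decoded | 2.45 | 1.34 | 0.84 | 1.65 |
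| 3 | up to two replies decoded | 3.30 | 2.07 | 1.37 | 1.43 |

For $r\ge1$, for example, decoding singletons reduces the asymptotically optimal error by about 22%. Under slow churn it reduces the error by $1-2^{-2/3}\approx37\%$.

## IX. Conclusion

We have determined the optimal tracking error, including its leading constant, for memoryless tags and a reacting environment in two ranges of churn. Under fast churn, a fresh-seed filter is optimal among all protocols. Under slow churn, polling a list is optimal, and the dependence on the rate improves from $r^{1/3}$ to $r^{2/3}$.

For rates between order $1/\log n$ and $r_m$, the leading constant remains open, and we do not claim that $r_m$ is the smallest possible threshold. Tags with memory or secret keys, and channels with errors, lie outside the model.
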